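# Signed Choquet Integrals with Convex Level Sets in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Wei (2020) determined the signed Choquet integrals with convex level sets (CxLS) in dimension one, and in dimension two when one component is a Value-at-Risk. The general problem was left open, even for two increasing components. We solve it in every dimension, for arbitrary distortion functions of bounded variation. On the bounded discrete distributions, a vector of signed Choquet integrals has CxLS if and only if the span of its components has a basis made of three kinds of functionals: mixed quantiles at distinct levels; linear combinations of the mean and the Expected Shortfalls at those levels; and sign-restricted two-term combinations of the one-sided quantiles at those levels and the endpoints of the support. The characterization extends to every domain with four closure properties on which the integrals are defined, and to infinite families if equality of spans is replaced by equality of level sets. For such domains of distributions with finite mean, we also determine all elicitable vectors of signed Choquet integrals. On the distributions with finite mean and a smooth positive density, CxLS, elicitability and identifiability are equivalent for these vectors.

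**Keywords:** convex level sets, signed Choquet integrals, quantiles, Expected Shortfall, elicitability, vector lattices

---

## 1 Introduction

Forecasts of a risk functional can be ranked by an expected score, or validated by a moment condition, only if the functional has convex level sets. This observation of Osband (1985) underlies most characterization results on elicitability; see Gneiting (2011). We state the property for families of real-valued functionals, a vector being a finite family.

**Definition 1.1.** Let $\mathcal A$ be a family of real-valued functionals on a set $\mathcal M$ of distributions. Two distributions $F,G\in\mathcal M$ are in the same *level set* of $\mathcal A$ if $\rho(F)=\rho(G)$ for all $\rho\in\mathcal A$. The family has *convex level sets (CxLS)* on $\mathcal M$ if, for all such $F$ and $G$, each mixture $(1-\lambda)F+\lambda G$, $\lambda\in(0,1)$, that belongs to $\mathcal M$ is in the same level set as $F$.

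The one-dimensional theory is well developed. Weber (2006), Bellini and Bignozzi (2015), Delbaen et al. (2016) and Ziegel (2016) treat convex and coherent risk measures, and Bellini and Liebrich (2026) treat Lambda-quantiles. The distortion risk measures with CxLS were found by Kou and Peng (2016), with a shorter proof by Wang and Ziegel (2015). Wang and Wei (2020, Theorem 3.2) removed monotonicity and covered all signed Choquet integrals. The related property of quasi-convexity in mixtures is characterized by Wang and Wu (2025).

In higher dimension there are more examples. Expected Shortfall (ES) is elicitable together with Value-at-Risk (VaR), a finite mixture of ES is elicitable together with the corresponding quantiles, and Range-Value-at-Risk is elicitable together with two quantiles (Fissler and Ziegel (2016, 2021)). Such constructions are studied through Bayes risks by Frongillo and Kash (2021) and Embrechts et al. (2021), and through tail risk measures by Fissler et al. (2024).

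Which vectors of signed Choquet integrals are elicitable, or have CxLS, is a question going back to Kou and Peng (2016) and Fissler and Ziegel (2016). The strongest answer known to us is Theorem 5.3 of Wang and Wei (2020), which lists the pairs $(I_h,\mathrm{VaR}_p)$ with CxLS on the bounded discrete distributions. Their Section 7 and Remark 5.5 leave three problems open: CxLS for general pairs and in higher dimension, the validity of their list on other domains, and elicitability and identifiability in dimension $d$.

This paper addresses all three. Theorem 3.1 characterizes the CxLS property of $d$-dimensional signed Choquet integrals for every $d$. No component is assumed to be a quantile, and no monotonicity or continuity is imposed. The result holds on every *rich* domain (Definition 2.5) on which the integrals are defined. Rich domains include the discrete domain of Wang and Wei and both domains in their Remark 5.5. Theorem 3.2 extends the characterization to infinite families, and Corollary 3.3 gives the explicit list in dimension two for bounded distributions. For rich domains of distributions with finite mean, Theorem 4.2 characterizes elicitability, and also identifiability if the distributions are continuous.

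The main new step is Lemma A.1. Suppose that two distributions in one level set have no common $p$-quantile. Inserting the same gaps into both quantile functions keeps them in a common level set, but changes their mixtures in a computable way. This forces every distortion function of the family to be affine near the level $p$. What remains is a question about vector lattices, to which we adapt a classical argument of Kakutani (1941).

Section 2 introduces the building blocks and the domains. Section 3 states the CxLS results, Section 4 treats elicitability and identifiability, and Section 5 discusses the scope of the results. Proofs are collected in the Appendix.

### Notation

Distributions on $\mathbb R$ are identified with their distribution functions. We write $\mathcal M_0$ for the set of all distributions, $\mathcal M_q$ for those with finite $q$-th moment, $q\in[1,\infty)$, and $\mathcal M_\infty$ for those with bounded support. The sets $\mathcal M_{\rm fin}$, $\mathcal M_{\rm dis}$ and $\mathcal M_{\rm con}$ consist of the finitely supported, the discrete and the absolutely continuous members of $\mathcal M_\infty$. "Increasing" is meant in the weak sense, and "countable" includes finite.

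The quantile function $Q_F(u)=\inf\{x:F(x)\ge u\}$, $u\in(0,1)$, is increasing and left-continuous, and $Q_F(u)\le x$ if and only if $u\le F(x)$. For $p\in(0,1)$ and $c\in[0,1]$, put
$$\mathrm{VaR}_p(F)=Q_F(p),\qquad \mathrm{VaR}_p^+(F)=Q_F(p+),\qquad \mathrm{VaR}_p^c=(1-c)\mathrm{VaR}_p+c\,\mathrm{VaR}_p^+ .$$
The last functional is a *mixed quantile*. A *$p$-quantile* of $F$ is any point of $[Q_F(p),Q_F(p+)]$, that is, any $r$ with $F(r-)\le p\le F(r)$. Further,
$$\text{ess-sup}(F)=Q_F(1-),\qquad \text{ess-inf}(F)=Q_F(0+),$$
$$\mathbb E[F]=\int_0^1Q_F(u)\,\mathrm du,\qquad \mathrm{ES}_p(F)=\frac1{1-p}\int_p^1Q_F(u)\,\mathrm du .$$
When $F$ and $G$ are given, $H_\lambda$ denotes $(1-\lambda)F+\lambda G$.

## 2 Building blocks and domains

### 2.1 Signed Choquet integrals

Let $\mathcal H$ be the set of functions $h:[0,1]\to\mathbb R$ of bounded variation with $h(0)=0$. The signed Choquet integral with distortion function $h\in\mathcal H$ is
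$$I_h(F)=\int_{-\infty}^0\big(h(1-F(x))-h(1)\big)\,\mathrm dx+\int_0^\infty h(1-F(x))\,\mathrm dx ;$$
see Wang, Wei and Willmot (2020). We use the dual distortion $\varphi(u)=h(1)-h(1-u)$, which also ranges over $\mathcal H$, and write $J_\varphi=I_h$. Thus
$$J_\varphi(F)=\int_0^\infty\big(\varphi(1)-\varphi(F(x))\big)\,\mathrm dx-\int_{-\infty}^0\varphi(F(x))\,\mathrm dx. \tag{1}$$

**Definition 2.1.** The integral $J_\varphi$ is *defined on* $\mathcal M$ if, for all $F\in\mathcal M$, both integrals in (1) are finite when $\varphi(u)$ is replaced by the total variation of $\varphi$ on $[0,u]$.

This condition is automatic if $\mathcal M\subset\mathcal M_\infty$. Under it,
$$J_\varphi(G)-J_\varphi(F)=\int_{\mathbb R}\big(\varphi(F(x))-\varphi(G(x))\big)\,\mathrm dx,\qquad F,G\in\mathcal M, \tag{2}$$
and the integral converges absolutely.

The choices $\varphi=\mathbb 1_{[p,1]}$ and $\varphi=\mathbb 1_{(p,1]}$ give $\mathrm{VaR}_p$ and $\mathrm{VaR}_p^+$, with the conventions $\mathrm{VaR}_1=\text{ess-sup}$ and $\mathrm{VaR}_0^+=\text{ess-inf}$. A general $\varphi\in\mathcal H$ is the sum of its continuous part $\varphi^{\rm c}\in\mathcal H$ and countably many multiples of these indicators. On each closed interval, the total variation of $\varphi$ is the sum of the total variations of these terms. Fubini's theorem therefore gives the quantile representation
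$$
\begin{aligned}
J_\varphi(F)=\int_0^1Q_F\,\mathrm d\varphi^{\rm c}&+\sum_{p\in(0,1]}\big(\varphi(p)-\varphi(p-)\big)\mathrm{VaR}_p(F)\\
&+\sum_{p\in[0,1)}\big(\varphi(p+)-\varphi(p)\big)\mathrm{VaR}_p^+(F).
\end{aligned}\tag{3}
$$
Terms with zero coefficient are omitted. If $J_\varphi$ is defined on $\mathcal M$, then so is $J_{\varphi^{\rm c}}$, which is the first term of (3), and the sums converge absolutely for each $F\in\mathcal M$.

### 2.2 Standard families

Fix a domain $\mathcal M$ and a set $P\subset(0,1)$, whose points we call *knots*. Put
$$Z(P)=\{\mathrm{VaR}_p,\ -\mathrm{VaR}_p^+:\ p\in P\}\cup\{\text{ess-sup},\ -\text{ess-inf}\},$$
where each of the last two functionals is included only if it is finite on $\mathcal M$. A function $\varphi\in\mathcal H$ is *$P$-affine* if it is continuous on $[0,1]$ and affine on every open subinterval of $(0,1)$ disjoint from $P$. Distortions of this kind also occur in Huang (2025), in connection with additivity under dependence constraints.

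The following lemma explains the signs in $Z(P)$. For one knot, rules of this type are used by Wang and Wei (2020) in the sufficiency part of their Theorem 5.3.

**Lemma 2.2.** *Suppose that $F,G\in\mathcal M$ have a common $p$-quantile for each $p\in P$. Let $\lambda\in(0,1)$ be such that $H_\lambda\in\mathcal M$. Then*

(i) *$J_\varphi(H_\lambda)=(1-\lambda)J_\varphi(F)+\lambda J_\varphi(G)$ for every $P$-affine $\varphi$ with $J_\varphi$ defined on $\mathcal M$;*

(ii) *$z(H_\lambda)=\max\{z(F),z(G)\}$ for every $z\in Z(P)$.*

**Definition 2.3.** A *standard family* with knot set $P$ is a family of signed Choquet integrals defined on $\mathcal M$ that consists of

(a) one mixed quantile $\mathrm{VaR}_p^{c_p}$ for each $p\in P$, where $c_p\in[0,1]$;

(b) any number of integrals $J_\varphi$ with $P$-affine $\varphi$;

(c) any number of *ties*, that is, functionals $z-\kappa z'$ with $z,z'\in Z(P)$ and $\kappa\ge0$.

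Each of the three groups may be empty.

**Proposition 2.4.** *For any domain $\mathcal M$, every standard family has CxLS on $\mathcal M$.*

### 2.3 Rich domains

A converse to Proposition 2.4 requires enough distributions. Write $\mathcal Q=\{Q_F:F\in\mathcal M\}$, and let
$$U(\mathcal M)=\{u\in(0,1):\text{ every }Q\in\mathcal Q\text{ is continuous at }u\}$$
be the set of levels at which all members of $\mathcal M$ have a unique quantile. For $0<a<b<1$, a *ramp on $[a,b]$* is an increasing left-continuous function on $(0,1)$ that equals $0$ on $(0,a]$ and $1$ on $[b,1)$. A ramp may be smooth, or it may be a single step.

**Definition 2.5.** A non-empty set $\mathcal M\subset\mathcal M_0$ is *rich* if it has the following properties.

(R1) $\mathcal Q$ is closed under addition and under multiplication by positive constants.

(R2) For $F,G\in\mathcal M$, we have $H_\lambda\in\mathcal M$ for all but countably many $\lambda\in(0,1)$.

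(R3) For all $0<a<b<1$ there is a ramp $R$ on $[a,b]$ such that $Q+wR\in\mathcal Q$ for all $Q\in\mathcal Q$ and $w\ge0$.

(R4) If $u\in(0,1)\setminus U(\mathcal M)$, $Q\in\mathcal Q$, $w\in\mathbb R$ and $Q+w\mathbb 1_{(u,1)}$ is increasing, then $Q+w\mathbb 1_{(u,1)}\in\mathcal Q$.

**Proposition 2.6.** *The following domains are rich.*

(i) *$\mathcal M_{\rm fin}$, $\mathcal M_{\rm dis}$, $\mathcal M_{\rm con}$, $\mathcal M_0$, and $\mathcal M_q$ for $q\in[1,\infty]$. Here $U(\mathcal M)=\emptyset$.*

(ii) *$\mathcal N^*(S)=\{F\in\mathcal N: Q_F\text{ is continuous at each point of }S\}$, where $\mathcal N$ is a domain in (i) and $S\subset(0,1)$ is countable. Here $U(\mathcal M)=S$.*

(iii) *The set $\mathcal M_{\rm sm}$ of distributions with a strictly positive $C^\infty$ density on $\mathbb R$, and $\mathcal M_{\rm sm}\cap\mathcal M_q$ for $q\in[1,\infty)$. Here $U(\mathcal M)=(0,1)$.*

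We write $\mathcal N^*(p)$ for $\mathcal N^*(\{p\})$.

## 3 Main characterization results

### 3.1 Signed Choquet integrals with CxLS in every dimension

A $d$-dimensional signed Choquet integral is a vector $\rho=(I_{h_1},\dots,I_{h_d})$ with $h_1,\dots,h_d\in\mathcal H$. Its level sets depend only on the linear span $V(\rho)$ of its components, regarded as functions on $\mathcal M$.

**Theorem 3.1.** *Let $\mathcal M$ be rich and let $\rho$ be a $d$-dimensional signed Choquet integral defined on $\mathcal M$. Then $\rho$ has CxLS on $\mathcal M$ if and only if there are levels $0<p_1<\dots<p_k<1$, with $0\le k\le d$, such that $V(\rho)$ has a basis consisting of*

(a) *mixed quantiles $\mathrm{VaR}_{p_1}^{c_1},\dots,\mathrm{VaR}_{p_k}^{c_k}$ with $c_1,\dots,c_k\in[0,1]$;*

(b) *zero or more functionals $F\mapsto\int_0^1Q_F(u)\gamma(u)\,\mathrm du$, where $\gamma$ is constant on each component of $(0,1)\setminus\{p_1,\dots,p_k\}$;*

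(c) *zero or more ties $z-\kappa z'$ with $z,z'\in Z(\{p_1,\dots,p_k\})$ and $\kappa\ge0$.*

*If $\mathcal M\subset\mathcal M_1$, the functionals in* (b) *are exactly the linear combinations of $\mathbb E,\mathrm{ES}_{p_1},\dots,\mathrm{ES}_{p_k}$.*

In Theorem 5.3 of Wang and Wei (2020), the presence of a quantile is a hypothesis. Here it is part of the conclusion: the span must contain a mixed quantile at every interior level that the vector uses. Moreover, the continuous and the jump parts separate, and the jump parts are generated by combinations of at most two terms, however large $d$ is.

We derive Theorem 3.1 from a result that places no bound on the number of components.

**Theorem 3.2.** *Let $\mathcal M$ be rich and let $\mathcal A$ be a finite or infinite family of signed Choquet integrals defined on $\mathcal M$. Then $\mathcal A$ has CxLS on $\mathcal M$ if and only if it has the same level sets as a standard family.*

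For infinite families, level sets cannot be replaced by spans. The family $\{\mathrm{ES}_p:p\in(0,1)\}$ separates the points of $\mathcal M_\infty$, so it has CxLS. Its span is infinite-dimensional but contains no mixed quantile, and hence is not the span of a standard family.

### 3.2 The complete list in dimension two

Write $\Delta_p=\mathrm{VaR}_p^+-\mathrm{VaR}_p$. Let $\mathcal C$ be the set consisting of $0$, $\mathbb E$, all mixed quantiles, and all functionals $c\,\text{ess-sup}+(1-c)\,\text{ess-inf}$ with $c\in[0,1]$. Up to scaling, this is the one-dimensional list of Wang and Wei (2020).

**Corollary 3.3.** *Let $\mathcal M\subset\mathcal M_\infty$ be rich and let $h,g\in\mathcal H$. The pair $\rho=(I_h,I_g)$ has CxLS on $\mathcal M$ if and only if $V(\rho)$ is spanned by one of the following pairs, where $p\in(0,1)$ and $c\in[0,1]$:*

(i) *two members of $\mathcal C$;*

(ii) *$\mathrm{VaR}_p^c$ and $\mathrm{ES}_p+b\,\mathbb E$, with $b\in\mathbb R$;*

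(iii) *$\mathrm{VaR}_p^c$ and $\text{ess-sup}+\kappa\Delta_p$, with $\kappa>0$;*

(iv) *$\mathrm{VaR}_p^c$ and $\text{ess-inf}-\kappa\Delta_p$, with $\kappa>0$.*

*If $\rho$ has CxLS and $V(\rho)$ contains a given mixed quantile, then that quantile can be taken as the first member of the pair.*

Taking $I_g=\mathrm{VaR}_p$ gives the four cases of Theorem 5.3 of Wang and Wei (2020). Their list, read as a list of identities on $\mathcal M$, is therefore valid on every rich $\mathcal M\subset\mathcal M_\infty$, in particular on $\mathcal M_{\rm con}$ and $\mathcal M_\infty^*(p)$.

On $\mathcal M_0^*(p)$, which contains the Cauchy distribution, the endpoints of the support are not finite, and no non-zero functional of type (b) with at most one knot is defined. By Theorem 3.1 and its proof, the only remaining possibility there is $I_h=a\mathrm{VaR}_p+b\mathrm{VaR}_q^c$. This answers the question in their Remark 5.5.

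### 3.3 Examples

On $\mathcal M_{\rm dis}$ the functional $I_h$ determines $h$, because its value at the Bernoulli distribution with mean $t$ is $h(t)$. Theorem 3.1 can then be applied by inspecting distortion functions.

**Example 3.4.** Let $\mathcal M=\mathcal M_{\rm dis}$ and $0<p<q<1$.

(i) The triple $(\mathrm{VaR}_p,\mathrm{VaR}_q,\ a\mathbb E+b\mathrm{ES}_p+c\mathrm{ES}_q)$ has CxLS for all $a,b,c\in\mathbb R$. This includes the known case of Range-Value-at-Risk.

(ii) The triple $(\mathrm{VaR}_p,\mathrm{VaR}_q,\mathrm{VaR}_p^++b\,\mathrm{VaR}_q^+)$ has CxLS if and only if $b\le0$. For $b\le0$ the third component is the negative of a tie. For $b>0$, every functional of type (a), (b) or (c) in the span is a combination of $\mathrm{VaR}_p$ and $\mathrm{VaR}_q$.

(iii) If $h_1,\dots,h_d$ are continuous, then $V(\rho)$ contains no mixed quantile and no non-zero tie. Hence $\rho$ has CxLS only if all its components are multiples of $\mathbb E$.

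(iv) Each component of a $d$-dimensional signed Choquet integral with CxLS has a piecewise affine distortion function with at most $d$ breakpoints in $(0,1)$. In particular, the Gini deviation is never such a component.

## 4 Elicitability and identifiability

As in Wang and Wei (2020), functionals are single-valued. Identification functions are $\mathbb R^d$-valued, as in Fissler and Ziegel (2016). The functions $S(x,\cdot)$ and $W(x,\cdot)$ below must be integrable under each $F\in\mathcal M$; no other regularity is required.

**Definition 4.1.** A functional $\rho:\mathcal M\to\mathbb R^d$ is *$\mathcal M$-elicitable* if there is $S:\mathbb R^d\times\mathbb R\to\mathbb R$ such that, for each $F\in\mathcal M$, $\rho(F)$ is the unique minimizer of $x\mapsto\int S(x,y)\,\mathrm dF(y)$. It is *$\mathcal M$-identifiable* if there is $W:\mathbb R^d\times\mathbb R\to\mathbb R^d$ such that, for each $F\in\mathcal M$, $\rho(F)$ is the unique zero of $x\mapsto\int W(x,y)\,\mathrm dF(y)$.

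Passing from CxLS to these properties removes the ties and restricts the knots.

**Theorem 4.2.** *Let $\mathcal M\subset\mathcal M_1$ be rich and let $\rho$ be a $d$-dimensional signed Choquet integral defined on $\mathcal M$. The following are equivalent.*

(i) *$\rho$ is $\mathcal M$-elicitable.*

(ii) *For some distinct $p_1,\dots,p_k\in U(\mathcal M)$, $k\ge0$, the space $V(\rho)$ has a basis consisting of $\mathrm{VaR}_{p_1},\dots,\mathrm{VaR}_{p_k}$ and zero or more linear combinations of $\mathbb E,\mathrm{ES}_{p_1},\dots,\mathrm{ES}_{p_k}$.*

*Condition* (ii) *is necessary for $\mathcal M$-identifiability. It is also sufficient if all members of $\mathcal M$ are continuous distribution functions.*

The new part is necessity. Sufficiency uses the construction of Fissler and Ziegel (2016, 2021); see also Frongillo and Kash (2021).

For example, $(I_h,\mathrm{VaR}_p)$ is $\mathcal M_\infty^*(p)$-elicitable if and only if $I_h$ agrees on that domain with a linear combination of $\mathrm{VaR}_p$, $\mathbb E$ and $\mathrm{ES}_p$. This extends Theorem 6.9 of Wang and Wei (2020) from spectral risk measures to all signed Choquet integrals.

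CxLS does not imply elicitability for general vector-valued functionals; see Fissler and Hoga (2024). For signed Choquet integrals on the usual smooth domain, it does.

**Corollary 4.3.** *For a $d$-dimensional signed Choquet integral defined on $\mathcal M=\mathcal M_{\rm sm}\cap\mathcal M_1$, the CxLS property on $\mathcal M$, $\mathcal M$-elicitability and $\mathcal M$-identifiability are equivalent.*

## 5 Discussions

On a rich domain, the two rules of Lemma 2.2 account for every family of signed Choquet integrals with CxLS. Once a quantile is fixed at each knot, integrals between knots mix linearly, while one-sided quantiles and endpoints mix by a maximum or a minimum. The first rule produces the known elicitable vectors. The second produces the ties, which preserve CxLS but, by Theorem 4.2, add no elicitable vectors on rich domains with finite means.

Our necessity proofs use the freedom to add a common function to two quantile functions. They do not apply to parametric families or to the distributions on a fixed bounded interval. They also use linearity in the quantile function, so they do not cover non-injective nonlinear functions of several signed Choquet integrals, or vectors of rank-dependent utilities with different utility functions. We leave these cases open.

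## A Proofs of the main results

### A.1 Proofs in Section 2

*Proof of Lemma 2.2.* Let $p\in P$ and let $r$ be a common $p$-quantile. Then $F(x),G(x)\le p$ for $x<r$, and $F(x),G(x)\ge p$ for $x\ge r$. Hence no knot lies strictly between $F(x)$ and $G(x)$, for any $x$.

A $P$-affine $\varphi$ is thus affine on the closed interval with endpoints $F(x)$ and $G(x)$. This gives $\varphi(H_\lambda(x))=(1-\lambda)\varphi(F(x))+\lambda\varphi(G(x))$, and (i) follows from (1).

The same observation shows that $H_\lambda(x)\ge p$ if and only if both $F(x)\ge p$ and $G(x)\ge p$. Likewise, $H_\lambda(x)>p$ if and only if $F(x)>p$ or $G(x)>p$. This proves (ii) for $\mathrm{VaR}_p$ and $-\mathrm{VaR}_p^+$. For the two endpoint functionals, use that the support of $H_\lambda$ is the union of the supports of $F$ and $G$. $\square$

*Proof of Proposition 2.4.* Let $F$ and $G$ be in the same level set, and let $H_\lambda\in\mathcal M$ with $\lambda\in(0,1)$. For $p\in P$, the common value of $\mathrm{VaR}_p^{c_p}$ is a common $p$-quantile, so Lemma 2.2 applies. Part (i) settles the members of type (b).

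For a tie $\tau=z-\kappa z'$ with $\tau(F)=\tau(G)$, we have $z(G)-z(F)=\kappa(z'(G)-z'(F))$. By part (ii) and $\kappa\ge0$,
$$\tau(H_\lambda)-\tau(F)=\big(z(G)-z(F)\big)_+-\kappa\big(z'(G)-z'(F)\big)_+=0 .$$
Finally, each mixed quantile at a knot is a non-zero multiple of a tie, so type (a) is covered as well. $\square$

*Proof of Proposition 2.6.* (i) These sets are convex, so (R2) holds. Property (R1) is immediate except for $\mathcal M_{\rm con}$. If $F$ has a density and $Q=Q_F+Q_G$, then $|Q_F(u)-Q_F(v)|\le|Q(u)-Q(v)|$, so $Q_F=T\circ Q$ for a Lipschitz function $T$. For a Lebesgue null set $N$, the set $\{Q\in N\}\subset\{Q_F\in T(N)\}$ is null. Thus the distribution with quantile function $Q$ has a density.

The operation in (R4) splits a distribution into two parts and translates one of them. It preserves each of the listed sets, for every $u\in(0,1)$. This proves (R4), shows that $U(\mathcal M)=\emptyset$, and gives (R3) with a step as the ramp.

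(ii) Properties (R1), (R3), (R4) and the equality $U(\mathcal M)=S$ follow from (i), using steps at points outside $S$. For (R2), suppose that $Q_{H_\lambda}$ jumps at $p\in S$. Then $H_\lambda=p$ on a non-degenerate interval. On this interval $F$ and $G$ are constant, with values $\alpha$ and $\beta$, say. We have $\alpha\ne\beta$, since otherwise $Q_F$ would jump at $p$. Hence $\lambda=(p-\alpha)/(\beta-\alpha)$. The pair $(\alpha,\beta)$ is the value of $(F,G)$ at a rational point, so only countably many $\lambda$ arise.

(iii) The quantile functions of members of $\mathcal M_{\rm sm}$ are the $C^\infty$ bijections from $(0,1)$ to $\mathbb R$ with positive derivative. This gives (R1), gives (R3) with smooth ramps, and makes (R4) vacuous. Property (R2) holds by convexity. All these operations preserve finite $q$-th moments. $\square$

### A.2 Proofs in Section 3

From now on $\mathcal M$ is rich, $U=U(\mathcal M)$, and "ramp" means a ramp with the property in (R3).

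**Linearization.** By (R1), $X=\mathcal Q-\mathcal Q$ is a vector space containing $\mathcal Q$. It contains the ramps, and also the steps $\mathbb 1_{(u,1)}$ for $u\notin U$. By (3), a signed Choquet integral defined on $\mathcal M$ is additive and positively homogeneous in $Q_F$. It therefore extends uniquely to a linear functional on $X$, which we denote by the same symbol. For example, $\mathrm{VaR}_p(D)=D(p)$ and $\mathrm{VaR}_p^+(D)=D(p+)$ for $D\in X$.

For a family $\mathcal A$, let $\ker\mathcal A\subset X$ be the common kernel of its members. Then $F$ and $G$ are in the same level set if and only if $Q_G-Q_F\in\ker\mathcal A$. In particular, two families have the same level sets if and only if they have the same kernel.

**Normalization.** Each $F\in\mathcal M$ takes each value $u\in U$ at no more than one point. Replacing $\varphi(u)$ by $\varphi(u+)$ for all $u\in U$ changes only countably many values of $\varphi$. By (1), this does not change $J_\varphi$ on $\mathcal M$. It does not increase the total variation on any interval whose endpoints are unchanged, so $J_\varphi$ remains defined on $\mathcal M$. We therefore assume that each $\varphi$ with $J_\varphi\in\mathcal A$ is right-continuous at every point of $U$.

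The proof of Theorem 3.2 rests on two lemmas.

**Lemma A.1.** *Let $\mathcal A$ be a family of signed Choquet integrals defined on $\mathcal M$ with CxLS. Suppose that $F,G\in\mathcal M$ are in the same level set and that $\mathrm{VaR}_p^+(F)<\mathrm{VaR}_p(G)$ for some $p\in(0,1)$. Then, for every $J_\varphi\in\mathcal A$, the normalized function $\varphi$ is affine in a neighbourhood of $p$.*

*Proof.* Write $f=Q_F$ and $g=Q_G$, and let $E$ be the countable set of discontinuities of $\varphi$. Since $f(p+)<g(p)=g(p-)$, we can choose $s,t\in(0,1)\setminus E$ with $s<p<t$ and
$$w:=g(s)-f(t)>0 .$$
Choose $B$ such that $|f|<B$ and $|g|<B$ on $[s,t]$. Fix $u\in(s,t)\setminus(E\cap U)$. For $\lambda\in(0,1)$, put
$$\psi_\lambda(\alpha,\beta)=\varphi((1-\lambda)\alpha+\lambda\beta)-\varphi(\alpha).$$
In Steps 1–3 we show that
$$\psi_\lambda(u,s)+\psi_\lambda(t,u)=\psi_\lambda(t,s)\quad\text{for all but countably many }\lambda\in(0,1). \tag{4}$$

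*Step 1: inserting gaps.* For $\theta\in\{0,w\}$, let $F_\theta$ and $G_\theta$ have quantile functions $f+A_\theta$ and $g+A_\theta$, where
$$A_\theta=2B\,\mathbb 1_{(s,1)}+\theta\,\mathbb 1_{(u,1)}+2B\,\mathbb 1_{(t,1)} .$$
These distributions need not belong to $\mathcal M$. We compute them on the window $\Omega_\theta=[B,3B+\theta)$, using the variable $y=x-2B\in[-B,B+\theta)$.

Both quantile functions are below $B$ on $(0,s]$ and above $3B+\theta$ on $(t,1)$. Put $\bar F=\min\{\max\{F,s\},t\}$, and define $\bar G$ likewise. On the respective windows,
$$F_0(x)=\bar F(y),\qquad
F_w(x)=\begin{cases}\bar F(y),&y<f(u),\\ u,&f(u)\le y<f(u)+w,\\ \bar F(y-w),&y\ge f(u)+w.\end{cases}$$
The same formulas hold for $G_0$ and $G_w$, with $\bar G$ and $g$ in place of $\bar F$ and $f$. Note that $\bar F(y)=t$ for $y\ge f(t)$, and $\bar G(y)=s$ for $y<g(s)=f(t)+w$.

Thus $(F_0,G_0)$ equals $(\bar F(y),s)$ for $y\in[-B,f(t))$, equals $(t,s)$ for $y\in[f(t),g(s))$, and equals $(t,\bar G(y))$ for $y\in[g(s),B)$.

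Since $f(u)\le f(t)$ and $g(u)\ge g(s)$, the pair $(F_w,G_w)$ behaves as follows.

- For $y\in[-B,g(s))$, it runs through the first of these three pieces, with an inserted interval of length $w$ on which it equals $(u,s)$.
- For $y\in[g(s),B+w)$, it runs through the third piece, with an inserted interval of length $w$ on which it equals $(t,u)$.

The middle piece, which had length $w$, has disappeared. Consequently,
$$\int_{\Omega_w}\psi_\lambda(F_w,G_w)\,\mathrm dx-\int_{\Omega_0}\psi_\lambda(F_0,G_0)\,\mathrm dx
=w\big(\psi_\lambda(u,s)+\psi_\lambda(t,u)-\psi_\lambda(t,s)\big). \tag{5}$$
We also record that
$$F_\theta(x),G_\theta(x)\in[s,t],\ \text{ and }\ F_\theta(x)=t\ \text{ or }\ G_\theta(x)=s,\qquad\text{for all }x\in\Omega_\theta . \tag{6}$$

*Step 2: applying CxLS.* Take $n$ so large that the intervals $[v-1/n,v+1/n]$, $v\in\{s,u,t\}$, are disjoint and contained in $(0,1)$. Choose ramps $R_s^n,R_u^n,R_t^n$ on these intervals. If $u\notin U$, choose $R_u^n=\mathbb 1_{(u,1)}$, as (R4) allows. Put
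$$A_\theta^n=2BR_s^n+\theta R_u^n+2BR_t^n,$$
and let $F_\theta^n,G_\theta^n\in\mathcal M$ have quantile functions $f+A_\theta^n$ and $g+A_\theta^n$.

These two functions differ by $g-f\in\ker\mathcal A$, so $F_\theta^n$ and $G_\theta^n$ are in the same level set. By (R2), CxLS and (2), for all $\lambda$ outside a countable set,
$$\int_{\mathbb R}\psi_\lambda(F_\theta^n,G_\theta^n)\,\mathrm dx=0\qquad\text{for all large }n\text{ and both values of }\theta. \tag{7}$$

The functions $f+A_w^n$ and $f+A_0^n$ differ only at levels above $u-1/n$, where both exceed $B$. Hence $F_w^n(x)=F_0^n(x)$ for $x<B$. The functions $f+A_w^n-w$ and $f+A_0^n$ differ only at levels below $u+1/n$, where both are less than $3B$. Hence $F_w^n(x+w)=F_0^n(x)$ for $x\ge3B$. The same holds with $G$ in place of $F$.

The contributions to (7) from outside the windows are therefore the same for the two values of $\theta$. It follows that
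$$\int_{\Omega_w}\psi_\lambda(F_w^n,G_w^n)\,\mathrm dx=\int_{\Omega_0}\psi_\lambda(F_0^n,G_0^n)\,\mathrm dx. \tag{8}$$

*Step 3: passing to the limit.* The functions $A_\theta^n$ and $A_\theta$ differ on a set of measure at most $6/n$. Hence $F_\theta^n\to F_\theta$ and $G_\theta^n\to G_\theta$ uniformly. Since $\varphi$ may be discontinuous, we check the two terms of $\psi_\lambda$ separately.

Let $x\in\Omega_\theta$ and $v=F_\theta(x)\in[s,t]$. If $v\notin E$, then $\varphi(F_\theta^n(x))\to\varphi(v)$. If $v\in E$, then $v\notin\{s,t\}$, and $v=u$ is possible only if $u\notin U$. So for large $n$ we have $A_\theta^n=A_\theta$ in a neighbourhood of $v$. The equality $F_\theta(x)=v$ says that $f+A_\theta$ is at most $x$ at $v$ and exceeds $x$ to the right of $v$. By monotonicity the same is then true of $f+A_\theta^n$, and so $F_\theta^n(x)=v$. In both cases, $\varphi(F_\theta^n(x))\to\varphi(F_\theta(x))$.

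Next put $H=(1-\lambda)F_\theta+\lambda G_\theta$, and suppose that $\{x\in\Omega_\theta:H(x)\in E\}$ has positive measure. Then $H$ equals some $e\in E$ on a non-degenerate subinterval of $\Omega_\theta$. There, $F_\theta$ and $G_\theta$ have constant values $\alpha$ and $\beta$. If $\alpha=\beta$, then (6) gives $e\in\{s,t\}$, which is impossible. Thus $\lambda=(e-\alpha)/(\beta-\alpha)$, where $(\alpha,\beta)$ is the value of $(F_\theta,G_\theta)$ at a rational point. Only countably many $\lambda$ have this form. For all other $\lambda$, the function $\varphi$ is continuous at $H(x)$ for almost every $x\in\Omega_\theta$.

The function $\varphi$ and the windows are bounded. For $\lambda$ outside a countable set, we may therefore let $n\to\infty$ in (8) by bounded convergence. Together with (5), this proves (4).

*Step 4: solving the equation.* Written out, (4) is
$$\varphi(u)=\varphi((1-\lambda)u+\lambda s)+\varphi((1-\lambda)t+\lambda u)-\varphi((1-\lambda)t+\lambda s).$$
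We integrate over the mixing weight, a device taken from Wang and Ziegel (2015). This yields
$$\varphi(u)=\frac1{u-s}\int_s^u\varphi+\frac1{t-u}\int_u^t\varphi-\mu,\qquad\text{where }\ \mu=\frac1{t-s}\int_s^t\varphi . \tag{9}$$
Equation (9) holds for all $u\in(s,t)\setminus(E\cap U)$. Its right-hand side is continuous in $u$, and $\varphi$ is right-continuous at each point of the countable set $E\cap U$. So (9) holds on all of $(s,t)$, and $\varphi$ is continuous there.

With $\Phi(u)=\int_s^u(\varphi-\mu)$, equation (9) becomes
$$\Phi'(u)=\Phi(u)\Big(\frac1{u-s}-\frac1{t-u}\Big),\qquad u\in(s,t).$$
Hence $\Phi(u)/((u-s)(t-u))$ is constant, and $\varphi=\mu+\Phi'$ is affine on $(s,t)$. $\square$

The next lemma adapts to our setting Kakutani's (1941) description of closed vector sublattices of spaces of continuous functions by two-point relations.

**Lemma A.2.** *Let $Z$ be a set, and let $\Lambda\subset\mathbb R^Z$ be a linear subspace closed under taking coordinatewise positive parts. Let $a\in\mathbb R^Z$ have countable support, and suppose that $\sum_z a_zv_z$ converges absolutely to $0$ for all $v\in\Lambda$. Let $y\in\mathbb R^Z$ satisfy $\sum_z|a_zy_z|<\infty$. Assume that $y_z=\kappa y_{z'}$ whenever $\kappa\ge0$ and $v_z=\kappa v_{z'}$ for all $v\in\Lambda$. Then $\sum_za_zy_z=0$.*

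*Proof.* The space $\Lambda$ is closed under minima, since $v\wedge v'=v-(v-v')_+$. Let $Z_0$ be the set of coordinates that vanish on $\Lambda$. Taking $\kappa=0$ shows that $y$ vanishes on $Z_0$.

Partition $Z\setminus Z_0$ into classes of coordinates that are positive multiples of one another on $\Lambda$. Fix a class $C$ and $r\in C$. For $z\in C$ there is $\kappa_z>0$ such that $v_z=\kappa_zv_r$ on $\Lambda$, and hence $y_z=\kappa_zy_r$. By absolute convergence, it suffices to prove that $\sum_{z\in C}a_z\kappa_z=0$.

For each $z\notin C$ there is $v\in\Lambda$ with $v_r=1$ and $v_z\le0$. This is clear if the coordinates $r$ and $z$ are linearly independent on $\Lambda$. Otherwise the coordinate $z$ is a multiple of the coordinate $r$, and the multiple is non-positive because $z\notin C$. Taking the positive part gives a non-negative $v^z\in\Lambda$ with $v^z_r=1$ and $v^z_z=0$.

Choose also a non-negative $v^0\in\Lambda$ with $v^0_r=1$. Enumerate the points outside $C$ at which $a$ is non-zero as $z_1,z_2,\dots$, and put
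$$v^{(n)}=v^0\wedge v^{z_1}\wedge\dots\wedge v^{z_n}\in\Lambda,$$
keeping the sequence constant if the enumeration ends. Then $0\le v^{(n)}\le v^0$ and $v^{(n)}_r=1$, so $v_z^{(n)}=\kappa_z$ for $z\in C$. At each $z_i$, the sequence is eventually zero. Dominated convergence gives
$$0=\lim_{n\to\infty}\sum_za_zv_z^{(n)}=\sum_{z\in C}a_z\kappa_z.\qquad\square$$

*Proof of Theorem 3.2.* Sufficiency follows from Proposition 2.4. For necessity, suppose that $\mathcal A$ has CxLS, and put $K=\ker\mathcal A$. Define
$$P=\{p\in(0,1):\ \mathrm{VaR}_p^c\text{ vanishes on }K\text{ for some }c\in[0,1]\}.$$
For each $p\in P$, let $c_p$ be any such $c$.

*Step 1: the distortions are affine away from $P$.* Let $p\in(0,1)\setminus P$. The subspace $\{(D(p),D(p+)):D\in K\}$ of $\mathbb R^2$ is not orthogonal to any vector $(1-c,c)$ with $c\in[0,1]$. It is therefore either $\mathbb R^2$ or a line spanned by a vector with two strictly positive entries. Hence there are $f,g\in\mathcal Q$ with
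$$g-f\in K,\qquad f(p)<g(p),\qquad f(p+)<g(p+).$$

Let $j$ be the smaller of the jumps of $f$ and $g$ at $p$. If $j>0$, then $p\notin U$, and by (R4) we may subtract $j\mathbb 1_{(p,1)}$ from both functions. So we may assume that $f$ or $g$ is continuous at $p$. In either case $f(p+)<g(p)$. By Lemma A.1, each $\varphi$ with $J_\varphi\in\mathcal A$ is affine near $p$.

It follows that the discontinuities of such a $\varphi$ lie in $P\cup\{0,1\}$, and that $\varphi^{\rm c}$ is $P$-affine. By (3),
$$J_\varphi=J_{\varphi^{\rm c}}+\sum_{z\in Z(P)}a_z^\varphi\,z\quad\text{on }X, \tag{10}$$
where $a^\varphi$ has countable support and the sum converges absolutely at each point of $X$.

*Step 2: the continuous and the jump parts separate.* Take $D=Q_G-Q_F\in K$ with $F,G\in\mathcal M$. By the definition of $P$, the distributions $F$ and $G$ have a common $p$-quantile for each $p\in P$. By (R2) and CxLS, $D_\lambda=Q_{H_\lambda}-Q_F$ belongs to $K$ for all but countably many $\lambda\in(0,1)$. For these $\lambda$, Lemma 2.2 gives
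$$J_{\varphi^{\rm c}}(D_\lambda)=\lambda J_{\varphi^{\rm c}}(D),\qquad z(D_\lambda)=(z(D))_+\quad\text{for all }z\in Z(P). \tag{11}$$
Evaluating (10) at $D_\lambda$, we obtain
$$\lambda J_{\varphi^{\rm c}}(D)+\sum_za_z^\varphi\,(z(D))_+=0 .$$
This holds for more than one $\lambda$, so $J_{\varphi^{\rm c}}(D)=0$. Evaluating (10) at $D$ now gives $\sum_za_z^\varphi z(D)=0$.

Moreover, (11) shows that the linear space
$$\Lambda=\{(z(D))_{z\in Z(P)}:D\in K\}$$
is closed under positive parts.

*Step 3: the standard family.* Let $\mathcal B$ consist of the mixed quantiles $\mathrm{VaR}_p^{c_p}$ for $p\in P$, the integrals $J_{\varphi^{\rm c}}$ for $J_\varphi\in\mathcal A$, and all ties over $Z(P)$ that vanish on $K$. This is a standard family, and $K\subset\ker\mathcal B$ by construction and Step 2.

Conversely, let $D\in\ker\mathcal B$ and $J_\varphi\in\mathcal A$. Then $J_{\varphi^{\rm c}}(D)=0$. Lemma A.2, applied with $a=a^\varphi$ and $y_z=z(D)$, gives $\sum_za_z^\varphi z(D)=0$. By (10), $J_\varphi(D)=0$. Hence $\ker\mathcal B=K$, and the two families have the same level sets. $\square$

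*Proof of Theorem 3.1.* For a finite set $P=\{p_1,\dots,p_k\}$, the $P$-affine functions are the linear combinations of $u\mapsto u$ and $u\mapsto(u-p_i)_+$, $i=1,\dots,k$. By (3), the corresponding integrals are those in (b), with $\gamma=\varphi'$. On $\mathcal M_1$ they are the linear combinations of $\mathbb E,\mathrm{ES}_{p_1},\dots,\mathrm{ES}_{p_k}$. A basis as in the theorem is thus a standard family with the same level sets as $\rho$. Sufficiency follows from Proposition 2.4.

Conversely, suppose that $\rho$ has CxLS, and let $\mathcal B$ be the standard family constructed above, with knot set $P$. A linear functional that vanishes on the common kernel of finitely many linear functionals belongs to their span. Since $\ker\mathcal B=\ker\rho$, this gives $\mathcal B\subset V(\rho)$. In particular, $\mathcal B$ spans a finite-dimensional space. The same fact, applied to a basis of that space, shows that $\mathcal B$ spans $V(\rho)$.

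Mixed quantiles at distinct levels $q_1<\dots<q_n$ are linearly independent on $X$. Indeed, put $q_0=0$ and evaluate them at ramps on subintervals of $(q_{i-1},q_i)$, $i=1,\dots,n$. The resulting matrix is triangular with unit diagonal. Hence $P$ has at most $d$ points, and $\{\mathrm{VaR}_p^{c_p}:p\in P\}$ extends to a basis of $V(\rho)$ chosen from $\mathcal B$. $\square$

*Proof of Corollary 3.3.* Suppose that $\rho$ has CxLS, and take a basis as in Theorem 3.1. A tie formed from $\text{ess-sup}$ and $-\text{ess-inf}$ is a multiple of a member of $\mathcal C$. Therefore case (i) holds if $k=0$, if $k=2$, or if $\dim V(\rho)\le1$.

It remains to consider $k=1$ with basis $\{\mathrm{VaR}_p^c,\tau\}$. If $\tau$ is of type (b), we obtain case (i) or (ii). Suppose that $\tau$ is a tie. Modulo multiples of $\mathrm{VaR}_p^c$,
$$\mathrm{VaR}_p\equiv-c\,\Delta_p,\qquad-\mathrm{VaR}_p^+\equiv-(1-c)\Delta_p. \tag{12}$$
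Up to a non-zero factor, $\tau$ is therefore congruent to one of the following:

- $\Delta_p$. Then $V(\rho)$ is spanned by $\mathrm{VaR}_p^c$ and another mixed quantile at level $p$, which is case (i).
- A convex combination of $\text{ess-sup}$ and $\text{ess-inf}$, which is again case (i).
- $z+\kappa\Delta_p$ with $z\in\{\text{ess-sup},-\text{ess-inf}\}$ and $\kappa>0$, which is case (iii) or (iv).

Conversely, each member of $\mathcal C$ has CxLS by Proposition 2.4, and hence so does each pair in (i). The pairs in (ii) are standard families. Since $c$ and $1-c$ are not both zero, (12) shows that each pair in (iii) or (iv) has the same span as $\mathrm{VaR}_p^c$ together with a suitable tie.

Finally, a mixed quantile $\mathrm{VaR}_p^c\in V(\rho)$ vanishes on $\ker\rho$. In the proof of Theorem 3.2 we then have $p\in P$ and may choose $c_p=c$. So this quantile can be included in the basis, which proves the last assertion. $\square$

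### A.3 Proofs in Section 4

*Proof of Theorem 4.2. Necessity.* Suppose that $\rho$ is $\mathcal M$-elicitable or $\mathcal M$-identifiable. Expected scores and expected identification functions are affine in the distribution, so $\rho$ has CxLS. For the same reason, for $F,G\in\mathcal M$,
$$\rho(H_\lambda)=r\ \text{ for all but countably many }\lambda\in(0,1)\quad\Longrightarrow\quad\rho(F)=\rho(G)=r. \tag{13}$$
Indeed, letting $\lambda$ tend to $0$ or to $1$ shows that $r$ is a minimizer, or a zero, under $F$ and under $G$.

Take a basis as in Theorem 3.1, with knot set $P$. Call the components of $(0,1)\setminus P$ *cells*. We claim that
$$D\in X\ \text{ and }\ D(p)D(p+)\le0\ \text{ for all }p\in P\quad\Longrightarrow\quad\tau(D)=0 \tag{14}$$
for every basis element $\tau$ of type (a) or (c).

The difference of two ramps on disjoint closed subintervals of one cell belongs to $X$. It vanishes outside that cell, has non-zero integral, and is annihilated by every $z\in Z(P)$. By adding multiples of such differences, we may assume that $D$ has integral zero over each cell.

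Write $D=Q_G-Q_F$. The sign condition in (14) implies that $F$ and $G$ have a common $p$-quantile for each $p\in P$. The basis elements of type (b) agree at $F$ and $G$. By Lemma 2.2, every basis element is therefore constant on $\{H_\lambda:\lambda\in(0,1)\}\cap\mathcal M$. Now (R2) and (13) give $\rho(F)=\rho(G)$, which proves (14).

For $p\in P$, let $R_p^-$ and $R_p^+$ be ramps on subintervals of the cells immediately to the left and to the right of $p$. Suppose that $p\notin U$. Then $\mathbb 1_{(p,1)}-R_p^+$ and $R_p^--\mathbb 1_{(p,1)}$ belong to $X$ and satisfy the hypothesis of (14). The values of $\mathrm{VaR}_p^{c_p}$ at these functions are $c_p$ and $1-c_p$, which cannot both vanish. Hence $P\subset U$, and $\mathrm{VaR}_p^+=\mathrm{VaR}_p$ on $\mathcal M$ for all $p\in P$.

Suppose that the basis contains a tie $\tau$. For any $D\in X$, the function $D-\sum_{p\in P}D(p)(R_p^--R_p^+)$ vanishes at each knot. By (14),
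$$\tau(D)=\sum_{p\in P}\tau(R_p^--R_p^+)\,\mathrm{VaR}_p(D).$$
This contradicts the linear independence of the basis. So there are no ties, and (ii) holds.

*Sufficiency.* Let the basis in (ii) be $\beta=(\mathrm{VaR}_{p_1},\dots,\mathrm{VaR}_{p_k},L_1,\dots,L_m)$, where $L_j=b_{j0}\mathbb E+\sum_{i=1}^kb_{ji}\mathrm{ES}_{p_i}$. For $q\in\mathbb R^k$, put
$$\ell_i(q_i,y)=q_i+\frac{(y-q_i)_+}{1-p_i},\qquad T_j(q,y)=b_{j0}y+\sum_{i=1}^kb_{ji}\ell_i(q_i,y).$$
By Rockafellar and Uryasev (2002), for $F\in\mathcal M_1$ the minimum of $\int\ell_i(q_i,y)\,\mathrm dF(y)$ over $q_i$ is $\mathrm{ES}_{p_i}(F)$, and the minimizers are exactly the $p_i$-quantiles of $F$. For $F\in\mathcal M$ the minimizer is unique, because $p_i\in U$.

Let $\chi(r)=\sqrt{1+r^2}$, which is strictly convex with $|\chi'|<1$. Choose $C>\sum_{i,j}|b_{ji}|$, and define
$$S_0(q,r,y)=C\sum_{i=1}^k\ell_i(q_i,y)-\sum_{j=1}^m\Big(\chi(r_j)+\chi'(r_j)\big(T_j(q,y)-r_j\big)\Big).$$
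For fixed $r\in\mathbb R^m$, the coefficient of each $\ell_i$ is strictly positive. Hence the expected score is uniquely minimized in $q$ by $q_i=\mathrm{VaR}_{p_i}(F)$. At this $q$, up to a term that does not depend on $r$, the expected score equals
$$-\sum_{j=1}^m\Big(\chi(r_j)+\chi'(r_j)\big(L_j(F)-r_j\big)\Big).$$
By strict convexity, this is uniquely minimized by $r_j=L_j(F)$. Thus $S_0$ elicits $\beta$.

We have $\rho=A\beta$ for a $d\times(k+m)$ matrix $A$ of rank $k+m$. Each $x\in\mathbb R^d$ can be written uniquely as $x=A(q,r)+x^\perp$, with $x^\perp$ orthogonal to the range of $A$. Then $S(x,y)=S_0(q,r,y)+|x^\perp|^2$ elicits $\rho$.

If all members of $\mathcal M$ are continuous, then $F(q_i)=p_i$ holds if and only if $q_i=\mathrm{VaR}_{p_i}(F)$. In that case
$$W(x,y)=A\Big(\big(\mathbb 1_{\{y\le q_i\}}-p_i\big)_{i\le k},\ \big(r_j-T_j(q,y)\big)_{j\le m}\Big)+x^\perp$$
has zero expectation under $F$ if and only if $x=\rho(F)$. $\square$

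*Proof of Corollary 4.3.* The domain is rich, its members are continuous, and $U(\mathcal M)=(0,1)$. Neither $\text{ess-sup}$ nor $\text{ess-inf}$ is finite on it. Every tie is therefore a linear combination of the quantiles at the knots, so a basis as in Theorem 3.1 contains no ties. Thus CxLS is equivalent to condition (ii) of Theorem 4.2, and the result follows. $\square$

## References

Bellini, F. and Bignozzi, V. (2015). On elicitable risk measures. *Quantitative Finance*, **15**(5), 725–733.

Bellini, F. and Liebrich, F.-B. (2026). Lambda-quantiles under the microscope. *arXiv*: 2608.07122.

Delbaen, F., Bellini, F., Bignozzi, V. and Ziegel, J. F. (2016). Risk measures with the CxLS property. *Finance and Stochastics*, **20**(2), 433–453.

Embrechts, P., Mao, T., Wang, Q. and Wang, R. (2021). Bayes risk, elicitability, and the Expected Shortfall. *Mathematical Finance*, **31**(4), 1190–1217.

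Fissler, T. and Hoga, Y. (2024). Backtesting systemic risk forecasts using multi-objective elicitability. *Journal of Business and Economic Statistics*, **42**(2), 485–498.

Fissler, T., Liu, F., Wang, R. and Wei, L. (2024). Elicitability and identifiability of tail risk measures. *arXiv*: 2404.14136.

Fissler, T. and Ziegel, J. F. (2016). Higher order elicitability and Osband's principle. *The Annals of Statistics*, **44**(4), 1680–1707.

Fissler, T. and Ziegel, J. F. (2021). On the elicitability of range value at risk. *Statistics and Risk Modeling*, **38**(1–2), 25–46.

Frongillo, R. and Kash, I. A. (2021). Elicitation complexity of statistical properties. *Biometrika*, **108**(4), 857–879.

Gneiting, T. (2011). Making and evaluating point forecasts. *Journal of the American Statistical Association*, **106**(494), 746–762.

Huang, M. (2025). Partial comonotonicity and distortion riskmetrics. *arXiv*: 2506.07472.

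Kakutani, S. (1941). Concrete representation of abstract (M)-spaces (A characterization of the space of continuous functions). *Annals of Mathematics*, **42**(4), 994–1024.

Kou, S. and Peng, X. (2016). On the measurement of economic tail risk. *Operations Research*, **64**(5), 1056–1072.

Osband, K. (1985). *Providing Incentives for Better Cost Forecasting*. Ph.D. Thesis, University of California, Berkeley.

Rockafellar, R. T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*, **26**(7), 1443–1471.

Wang, R. and Wei, Y. (2020). Risk functionals with convex level sets. *Mathematical Finance*, **30**(4), 1337–1367.

Wang, R., Wei, Y. and Willmot, G. E. (2020). Characterization, robustness, and aggregation of signed Choquet integrals. *Mathematics of Operations Research*, **45**(3), 993–1015.

Wang, R. and Wu, Q. (2025). Probabilistic risk aversion for generalized rank-dependent functions. *Economic Theory*, **79**, 1055–1082.

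Wang, R. and Ziegel, J. F. (2015). Elicitable distortion risk measures: A concise proof. *Statistics and Probability Letters*, **100**, 172–175.

Weber, S. (2006). Distribution-invariant risk measures, information, and dynamic consistency. *Mathematical Finance*, **16**, 419–441.

Ziegel, J. F. (2016). Coherence and elicitability. *Mathematical Finance*, **26**, 901–918.
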